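\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Markov Random Fields of Large Girth:\\ Universality and Synergy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov random field on a forest is never dominated by synergy: its dual total correlation $\DTC$ is at most its total correlation $\TC$. We show that no bound on the ratio survives when only short cycles are forbidden. Fields are defined here by the global Markov property, and zero probabilities are allowed.

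For every $g$, every $\varepsilon>0$ and all large $k$, we append at most $\varepsilon k$ parity bits to $k$ bits and place the result on a graph of girth greater than $g$, so that the global Markov property holds for \emph{every} distribution of the $k$ bits. The degree of the graph is bounded in terms of $g$ and $\varepsilon$. We also show that the bound $\DTC\le(r-1)\TC$, valid on $r$-colorable graphs, is optimal at every girth, already for binary variables. In contrast, strictly positive binary fields on $n$-vertex graphs of girth at least five satisfy $\DTC/n\le c\,(\TC/n)^{1/9}$ with an absolute constant $c$. Our construction also gives binary storage codes of rate close to one on graphs of arbitrarily large girth.
\end{abstract}

\tableofcontents

\section{Introduction}

The information diagram of a family of random variables splits their joint entropy into atoms, one for each nonempty set of variables. The family is a Markov random field for a graph exactly when the atoms of the disconnected vertex sets vanish~\cite{YLY}. Lang, de Mulatier, Quax and Forr\'e~\cite{LMQF} extended this theorem to all information functions that obey a chain rule. Among the directions they leave open is the O-information~\cite{Rosas}, which weighs redundancy against synergy.

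What does the graph say about the atoms that do \emph{not} vanish? On a path they are nonnegative~\cite{KY}. On a general tree they need not be~\cite{YACCM}, but redundancy still outweighs synergy. In spin systems and Gaussian systems, synergy has been traced to frustration, and particularly to frustrated triangles~\cite{Matsuda,CMB}. One might therefore expect a graph without short cycles to allow only a limited amount of synergy.

In this work, we show that this expectation is false. There are sparse graphs of arbitrarily large girth whose binary Markov random fields can have \emph{any joint distribution} on all but an $\varepsilon$-fraction of the vertices. Such fields can be almost purely synergistic. We determine the supremum of the ratio between dual total correlation and total correlation, given bounds on the chromatic number and the girth. It does not depend on the girth. We then prove that almost pure synergy at a constant amount per variable is impossible for strictly positive binary fields of girth at least five.

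Our starting point is a feature of the framework of~\cite{LMQF}. There, entropy is a function of an unspecified distribution, and a Markov random field for this function is one for all distributions at once. The examples in~\cite{LMQF} are obtained by restricting the set of distributions. We show that the unrestricted notion has a simple combinatorial description, and that locally correctable codes provide very large examples of it.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and $X_A=(X_v)_{v\in A}$, and $X_{-v}$ for all variables except $X_v$. Random variables take finitely many values, and logarithms are natural. Entropy and conditional mutual information are denoted by $H(X)$ and $I(X;Y\mid Z)$; in~\cite{LMQF} they are $I(X;P)$ and $Z.I(X;Y;P)$. A \emph{code} is a linear subspace $C\subseteq\F^V$ over a finite field $\F$. The \emph{support} of a word $c$ is $\{v: c_v\ne0\}$.

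\section{Background and Outline}

In this section, we recall the quantities that measure synergy, fix our terminology for graphs, and describe the closest earlier work. We then state the main results.

\subsection{Total Correlation, Dual Total Correlation, and O-Information}

\begin{definition}[Total Correlation, Dual Total Correlation]
For random variables $(X_v)_{v\in V}$, set
\[
\TC=\sum_{v}H(X_v)-H(X_V),\qquad \DTC=H(X_V)-\sum_v H(X_v\mid X_{-v}).
\]
The difference $\TC-\DTC$ is the \emph{O-information}. The variables are called \emph{synergy-dominated} if it is negative~\cite{Rosas}.
\end{definition}

Both quantities are nonnegative, and
\begin{equation}\label{eq:sum}
\TC+\DTC=\sum_v I(X_v;X_{-v}).
\end{equation}
For every linear order on $V$, the chain rule gives
\begin{equation}\label{eq:chain}
\TC=\sum_w I(X_w;X_{<w})=\sum_{u<w}I(X_u;X_w\mid X_{<u}).
\end{equation}
The standard synergistic example consists of $r$ uniform bits conditioned to have even parity. It satisfies $\DTC=(r-1)\TC$, and its graph is complete.

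\subsection{Graphs and Markov Random Fields}

Graphs are finite, simple and undirected. The \emph{girth} is the length of a shortest cycle. A vertex set is \emph{connected} if it induces a connected subgraph, and its \emph{components} are those of that subgraph. For disjoint vertex sets $A,B,Z$, we say that $Z$ \emph{separates} $A$ from $B$ if every path from $A$ to $B$ meets $Z$.

\begin{definition}[$P$-Markov Random Field, $I$-Markov Random Field]
Let $\G$ be a graph on $V$, and let $(X_v)_{v\in V}$ be random variables on a finite sample space $\Omega$. For a distribution $P$ on $\Omega$, they form a \emph{$P$-Markov random field} on $\G$ if $X_A$ and $X_B$ are independent given $X_Z$ whenever $Z$ separates $A$ from $B$. They form an \emph{$I$-Markov random field} if this holds for every $P$.
\end{definition}

The second notion is the abstract Markov random field of~\cite{LMQF} for the unrestricted entropy function $I$. When $P$ is understood, we simply speak of a Markov random field. It is \emph{strictly positive} if every combination of values has positive probability. By the Hammersley--Clifford theorem~\cite{HC}, a strictly positive field factorizes over the cliques of $\G$. Moussouris~\cite{Moussouris} showed that this can fail without positivity.

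\subsection{Storage Codes on Triangle-Free Graphs}\label{sec:earlier}

A code $C\subseteq\F^V$ is a \emph{storage code} on $\G$ if every coordinate of a word is determined by the neighboring coordinates~\cite{Mazumdar}. If its rate $\dim C/|V|$ exceeds $1/2$, then a uniformly random word is synergy-dominated.

Cameron, Dang and Riis~\cite{CDR} found such codes on triangle-free graphs, in the language of guessing games. Rates tending to one were obtained by Golovnev and Haviv~\cite{GH}, by Barg, Schwartz and Yohananov~\cite{BSY}, and by Huang and Xiang~\cite{HX}. The graphs in~\cite{GH} avoid all short \emph{odd} cycles.

These results leave two gaps for our purposes. First, the graphs contain many $4$-cycles. Second, the storage property only gives the \emph{local} Markov property, which concerns single vertices. The information diagram encodes the global property, which concerns all separations.

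\subsection{The Main Results}

\begin{theorem}[Universality at Large Girth]\label{thm:universal}
Let $g\ge3$ and $\varepsilon>0$. There are $\Delta$ and $k_0$ with the following property. For every $k\ge k_0$, there are a graph $\G$ on $[n]$ with
\[
k\le n\le(1+\varepsilon)k,\qquad \text{girth}>g,\qquad \text{maximum degree}\le\Delta,
\]
and linear maps $X_1,\dots,X_n:\F_2^k\to\F_2$ such that:
\begin{enumerate}
\item $X_1,\dots,X_k$ are the coordinates of $\F_2^k$;
\item $X_1,\dots,X_n$ form a $P$-Markov random field on $\G$ for every distribution $P$ on $\F_2^k$;
\item every $X_v$ is a linear function of its neighbors;
\item for uniform $P$, one has $\DTC=k\ln2$ and $\TC\le\varepsilon k\ln2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Synergy, Chromatic Number, and Girth]\label{thm:chromatic}
Let $r\ge2$.
\begin{enumerate}
\item Every Markov random field on an $r$-colorable graph satisfies $\DTC\le(r-1)\TC$.
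\item For every $g\ge 3$ and $\varepsilon>0$, there are an $r$-colorable graph of girth greater than $g$, with $n\ge1$ vertices, and a binary Markov random field on it with
\[
\TC\le\Big(\frac1r+\varepsilon\Big)n\ln2,\qquad \DTC\ge\Big(1-\frac1r-\varepsilon\Big)n\ln2.
\]
\end{enumerate}
Thus the constant $r-1$ is optimal at every girth.
\end{theorem}

Part 1 is an entropic form of the familiar independent set bound for storage codes, and the content lies in part 2. Bipartite graphs never carry a synergy-dominated field, while three colors suffice for one at every girth.

The fields that we construct have zeros. For almost pure synergy of binary variables, as in Theorem~\ref{thm:universal}, this cannot be avoided.

\begin{theorem}[Strictly Positive Binary Fields]\label{thm:positive}
There is an absolute constant $c$ such that every strictly positive binary Markov random field on an $n$-vertex graph of girth at least five satisfies
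\[
\frac{\DTC}{n}\le c\,\Big(\frac{\TC}{n}\Big)^{1/9}.
\]
\end{theorem}

\subsection{An Outline of the Remaining Sections}

Section~\ref{sec:all} characterizes $I$-Markov random fields and reduces our constructions to finding codes all of whose words have connected support. Section~\ref{sec:codes} builds such codes on graphs of large girth and proves Theorem~\ref{thm:universal}. Section~\ref{sec:synergy} proves Theorem~\ref{thm:chromatic} and derives some consequences. Section~\ref{sec:positive}, which can be read independently, proves Theorem~\ref{thm:positive}. We discuss open questions in Section~\ref{sec:discussion}. Appendix~\ref{sec:HS} gives a synergy-dominated field on a triangle-free graph with only $100$ vertices.

\section{Characterizing \texorpdfstring{$I$}{I}-Markov Random Fields}\label{sec:all}

In this section, we turn the Markov property for all distributions into a condition on pairs of outcomes. For $\omega,\omega'\in\Omega$, let
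\[
W(\omega,\omega')=\{v\in V: X_v(\omega)\ne X_v(\omega')\}.
\]

\begin{proposition}\label{pro:difference}
The following statements are equivalent:
\begin{enumerate}
\item $(X_v)_{v\in V}$ form an $I$-Markov random field on $\G$;
\item every nonempty set $W(\omega,\omega')$ is connected.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume that 2 fails. Then some $W=W(\omega,\omega')$ splits into nonempty sets $A,B$ with no edge between them, so $V\setminus W$ separates $A$ from $B$. Let $P$ be uniform on $\{\omega,\omega'\}$. Then $I(X_A;X_B\mid X_{V\setminus W})=\ln2$, and 1 fails.

Now assume 2, and let $Z$ separate $A$ from $B$. Consider the outcomes with a given value of $X_Z$. It suffices to show that $X_A$ or $X_B$ is constant on them, since this gives conditional independence under every $P$.

Suppose that neither is constant. Choose two of these outcomes with different values of $X_A$. If they agree on $X_B$, choose a third with another value of $X_B$; it differs on $X_A$ from at least one of the first two. In either case we have two outcomes that differ on both $X_A$ and $X_B$. The set where they differ is connected, meets $A$ and $B$, and avoids $Z$. This contradicts the separation.
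\end{proof}

\begin{definition}[Connected Code]
A code $C\subseteq\F^V$ is \emph{connected} on $\G$ if the support of every nonzero word is connected and has at least two elements.
\end{definition}

\begin{corollary}\label{cor:code}
Let $C\subseteq\F^V$ be a connected code of dimension $k$ on a graph with $n$ vertices. Let $\Omega=C$ and $X_v(c)=c_v$. Then the $X_v$ form an $I$-Markov random field, and each is a linear function of its neighbors. Under the uniform distribution,
\[
\DTC=k\ln|\F|,\qquad \TC\le(n-k)\ln|\F|.
\]
\end{corollary}

\begin{proof}
The set $W(c,c')$ is the support of $c-c'$, so Proposition~\ref{pro:difference} applies. If a word vanished on the neighbors of $v$ but not at $v$, then $\{v\}$ would be a component of its support, which is impossible. Hence $X_v$ is a linear function of its neighbors. The last claim follows from $H(X_V)=k\ln|\F|$, $H(X_v\mid X_{-v})=0$ and $H(X_v)\le\ln|\F|$.
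\end{proof}

\begin{remark}[Deleting Vertices]\label{rem:delete}
Every subcode of a connected code is connected. To \emph{delete} a set $Y\subseteq V$, we keep the words that vanish on $Y$ and remove $Y$ from the code and the graph. The remaining words keep their supports, so the new code is connected. Its dimension is at least $\dim C-|Y|$.
\end{remark}

\section{Connected Codes on Graphs of Large Girth}\label{sec:codes}

In Section~\ref{sec:decoders}, we describe codes of high rate in which every bit can be recovered in many ways from few other bits. In Section~\ref{sec:sparsify}, we join each bit to a few random recovery sets. The resulting graph has few short cycles, and yet it connects every support. In Section~\ref{sec:degree}, we make the degree independent of the length.

\subsection{Codes with Local Decoders}\label{sec:decoders}

The following notion strengthens the smooth decoders of Katz and Trevisan~\cite{KT}. The classes will later serve as colors.

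\begin{definition}[$D$-Decoder]
Let $C\subseteq\F_2^V$ be a code, let $n=|V|$, and let $V$ be partitioned into \emph{classes}. For an integer $D\ge2$, a \emph{$D$-decoder} assigns to each $v\in V$ a random set $R_v\subseteq V$, disjoint from the class of $v$, such that:
\begin{itemize}
\item[(D1)] $c_v=\sum_{u\in R_v}c_u$ for every $c\in C$ and every outcome of $R_v$;
\item[(D2)] $\Pr[a\in R_v]\le D/n$ for all $a,v$, and $\sum_v\Pr[a,b\in R_v]\le D^2/n$ for all $a\ne b$;
\item[(D3)] $\Pr[R_v\cap B\ne\emptyset]\ge|B|/n$ for every set $B$ disjoint from the class of $v$.
\end{itemize}
\end{definition}

For $q=2^s$ and $m\ge2$, let $L_{q,m}$ be the binary code of all functions $\F_q^m\to\F_2$ whose sum over every affine line is zero. It is a lifted code in the sense of Guo, Kopparty and Sudan~\cite{GKS}, who showed that such codes have rate close to one. We include their argument for completeness.

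\begin{lemma}\label{lem:rate}
For fixed $m$, we have $\dim L_{q,m}=(1-o(1))\,q^m$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The rank of a matrix over $\F_2$ does not change over $\F_q$. We may thus count $\F_q$-valued functions with vanishing line sums. The monomials $x^a$ with $a\in\{0,\dots,q-1\}^m$ form a basis of all functions $\F_q^m\to\F_q$. Call $a$ \emph{good} if there is $0\le j\le s-m$ such that the binary digits in positions $j,\dots,j+m-1$ are zero in every $a_i$. By considering disjoint ranges of positions, the fraction of $a$ that are not good is at most $(1-2^{-m^2})^{\lfloor s/m\rfloor}=o(1)$.

Let $a$ be good. In characteristic two, $\prod_i(p_i+\lambda y_i)^{a_i}$ is a linear combination of powers $\lambda^e$ with $e=\sum_ib_i$, where $b_i$ has binary digit one only in positions where $a_i$ does. The sum $\sum_{\lambda\in\F_q}\lambda^e$ vanishes unless $e=\mu(q-1)$ with $1\le\mu\le m$. In that case $e+\mu=\mu q$ is divisible by $2^{j+m}$. But modulo $2^{j+m}$, the number $e+\mu$ is congruent to $\mu+\sum_i(b_i\bmod2^j)$, which lies between $1$ and $m2^j<2^{j+m}$. So this case does not occur, and $x^a$ has vanishing line sums.
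\end{proof}

\begin{lemma}\label{lem:decoders}
\leavevmode
\begin{enumerate}
\item The code $L_{q,m}$ has a $q$-decoder, with singleton classes.
\item For $r\ge2$, the code $\{(c_1,\dots,c_r)\in L_{q,m}^r: c_1+\dots+c_r=0\}$ on $[r]\times\F_q^m$ has an $rq$-decoder, with classes $\{i\}\times\F_q^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, let $n=q^m$ and $R_v=\{v+\lambda y:\lambda\in\F_q\setminus\{0\}\}$, where $y$ is a uniform nonzero vector. The line sums give (D1). For $a\ne v$, we have $\Pr[a\in R_v]=(q-1)/(n-1)\le q/n$. Two points can lie in $R_v$ only if $v$ is on the line through them. This proves (D2). The point $v+y$ is uniform among the points other than $v$, which gives (D3).

For 2, let $n=rq^m$. For $v=(i,p)$, choose independent uniform vectors $y_j\in\F_q^m$ for $j\neq i$, and set
\[
R_v=\{(j,p+\lambda y_j): j\ne i,\ \lambda\in\F_q\setminus\{0\}\}.
\]
The part of $R_v$ in class $j$ is a line through $p$ with $p$ removed, or the single point $p$ if $y_j=0$. In both cases, $c_j$ sums to $c_j(p)$ over it. This gives (D1).

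Every point lies in $R_v$ with probability at most $q/q^m=rq/n$. If $a\ne b$ are in the same class, then at most $rq$ vertices $v$ can have $a,b\in R_v$. If they are in different classes, then $\Pr[a,b\in R_v]\le(rq/n)^2$ by independence. Both cases give (D2). Finally, a set $B$ disjoint from class $i$ has at least $|B|/r$ points in some class $j\ne i$, and $p+y_j$ is uniform. This gives (D3).
\end{proof}

\subsection{From Decoders to Graphs}\label{sec:sparsify}

Our graphs will be unions of small pieces. A \emph{Berge cycle} of length $\ell\ge2$ in an indexed family of sets $(E_i)$ consists of distinct points $a_1,\dots,a_\ell$ and distinct indices $i_1,\dots,i_\ell$ with $a_j,a_{j+1}\in E_{i_j}$, where $a_{\ell+1}=a_1$.

\begin{lemma}\label{lem:berge}
Let $\G$ be a union of graphs $\G_i$ of girth greater than $g$, with vertex sets $E_i$. If $Y$ contains a point of every Berge cycle of $(E_i)$ of length at most $g$, then $\G-Y$ has girth greater than $g$.
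\end{lemma}

\begin{proof}
Take a cycle of $\G$ of length at most $g$, and label each edge by the index of a graph containing it. The labels are not all equal. Join each vertex at which the label changes to its two labels. In the resulting bipartite graph, every degree is at least two, so there is a cycle. This is a Berge cycle of length at most $g$ whose points lie on the original cycle. Hence the original cycle meets $Y$.
\end{proof}

The next proposition is the main step. Short cycles are removed by the deletion method of Erd\H{o}s~\cite{Erdos}. The difficulty is to connect exponentially many supports at once. We do so through a property of their components that does not refer to a particular word.

\begin{proposition}[Sparsification]\label{pro:sparsify}
Let $C\subseteq\F_2^V$ have a $D$-decoder, let $n=|V|$, and let $g\ge3$. After deleting at most $2g(40D^4)^g$ coordinates, $C$ is connected on a graph of girth greater than $g$ that has no edge within a class. Moreover, every nonzero word has more than $n/(2D)$ nonzero entries.
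\end{proposition}

\begin{proof}
Set $t=20D^2$. Draw independent copies $R_{v,j}$ of $R_v$ for all $v\in V$ and $j\in[t]$. Let $\G$ be the union of the stars that join $v$ to the elements of $R_{v,j}$. It has no edge within a class.

Call a nonempty set $A$ \emph{closed} if $R_{v,j}$ meets $A$ for all $v\in A$ and $j\in[t]$. Every component $A$ of the support of a word $c$ is closed. Indeed, for $v\in A$, (D1) gives $u\in R_{v,j}$ with $c_u=1$. This vertex is adjacent to $v$ and hence lies in $A$. In particular, $|A|\ge2$. We bound the probabilities of four events.

\emph{(a) Some closed set has at most $n/(2D)$ elements.} By (D2), a given set of size $a$ is closed with probability at most $(Da/n)^{ta}$. The probability of (a) is therefore at most
\[
\sum_{1\le a\le n/(2D)}\Big(\frac{en}{a}\Big)^a\Big(\frac{Da}{n}\Big)^{ta}
\le\sum_{a\ge1}\big(eD\,2^{1-t}\big)^a<\frac1{10}.
\]

\emph{(b) Some closed set $A$ with $|A|>n/(2D)$ has fewer than $n/(4D)$ elements outside some class.} Fix a set $A$ with these size properties, and one such class $K$. Then $|A\cap K|>n/(4D)$. For $v\in A\cap K$, the set $R_{v,j}$ avoids $K$, so it meets $A$ with probability at most $1/4$. Summing over $A$, the probability of (b) is at most $2^n4^{-tn/(4D)}<1/10$.

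\emph{(c) There are disjoint sets $A,B$ with no edge between them, such that $|A|>n/(2D)$ and $B$ has at least $n/(4D)$ elements outside every class.} By (D3), each $R_{v,j}$ with $v\in A$ meets $B$ with probability at least $1/(4D)$. The probability of (c) is thus at most
\[
3^n\exp\Big(-\frac{tn}{8D^2}\Big)=\big(3e^{-5/2}\big)^n<\frac14.
\]

\emph{(d) The sets $E_{v,j}=\{v\}\cup R_{v,j}$ have more than $2g(40D^4)^g$ Berge cycles of length at most $g$.} For $a\ne b$, (D2) gives
\[
\sum_{v,j}\Pr[a,b\in E_{v,j}]\le\frac{t(2D+D^2)}{n}\le\frac{40D^4}{n}.
\]
Sets with distinct indices are independent. So the expected number of Berge cycles of length $\ell$ is at most $n^\ell(40D^4/n)^\ell$. By Markov's inequality, (d) has probability at most $1/2$.

The four bounds add up to less than one. Fix an outcome in which none of the events occurs. By (a) and (b), every closed set has more than $n/(2D)$ elements, of which at least $n/(4D)$ lie outside any given class. By (c), any two disjoint closed sets are joined by an edge. Hence no support has two components, and $C$ is connected on $\G$. Now delete one point of every Berge cycle of length at most $g$, and apply Remark~\ref{rem:delete} and Lemma~\ref{lem:berge}.
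\end{proof}

\begin{corollary}\label{cor:blocks}
Let $g\ge3$ and $\varepsilon>0$.
\begin{enumerate}
\item Some graph of girth greater than $g$ carries a connected binary code of rate at least $1-\varepsilon$ in which every nonzero word has at least three nonzero entries.
\item For every $r\ge2$, some $r$-colorable graph of girth greater than $g$ carries a connected binary code of rate at least $1-1/r-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Set $m=4g+1$ and let $q=2^s$ tend to infinity. By Lemma~\ref{lem:rate}, the two codes in Lemma~\ref{lem:decoders} have rates $1-o(1)$ and $1-1/r-o(1)$. Proposition~\ref{pro:sparsify} deletes $O(q^{4g})=o(q^m)$ coordinates. In the first case, nonzero words have more than $q^{m-1}/2\ge3$ nonzero entries. In the second case, the classes form a proper coloring.
\end{proof}

\subsection{Bounding the Degree}\label{sec:degree}

To reach all large lengths with one degree bound, we glue copies of a fixed code in the manner of Tanner codes and expander codes~\cite{Tanner,SS}.

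\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose $0<\eta<1/3$ with $(1-3\eta)^{-1}<1+\varepsilon$. By Corollary~\ref{cor:blocks}, there is a connected code $C_0$ of rate at least $1-\eta$ on a graph $\G_0$ of girth greater than $g$, whose nonzero words have at least three nonzero entries. Let $n_0$ be its length, and set $\gamma=1/(60n_0^6)$ and $t=\lceil2/\gamma^2\rceil$. These numbers do not depend on $k$. Let $N$ be the least multiple of $n_0$ with $(1-3\eta)N\ge k$.

Place $N/n_0$ disjoint copies of $(\G_0,C_0)$ on $[N]$ by a uniformly random bijection. We call this a \emph{layer}, and the vertex sets of the copies its \emph{blocks}. Take two independent layers. Independently, take $t$ uniform permutations $\sigma_j$ of $[N]$ and add the edges $\{v,\sigma_j(v)\}$, omitting loops. The union $\G$ of all these graphs has maximum degree at most $\Delta=2n_0+2t$.

Let $C\subseteq\F_2^N$ consist of the words whose restriction to every block lies in the corresponding copy of $C_0$. Then $\dim C\ge(1-2\eta)N$.

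\emph{Components are large.} Let $A$ be a component of the support of a word in $C$. The part of the support in any block is connected, so it is contained in $A$ or disjoint from $A$. Thus every block that meets $A$ does so in at least three points. If $|A|\le\gamma N$, then for $b=\lfloor|A|/3\rfloor\ge1$ there are $b$ blocks in each layer such that the two unions share at least $3b$ points. The probability that such blocks exist for some $b\le\gamma N$ is at most
\[
\sum_{1\le b\le\gamma N}\binom{N/n_0}{b}^2\binom{bn_0}{3b}\Big(\frac{bn_0}{N}\Big)^{3b}
\le\sum_{1\le b\le\gamma N}\Big(\frac{e^5n_0^6\,b}{27N}\Big)^b\le\sum_{b\ge1}10^{-b}=\frac19.
\]

\emph{Large sets are adjacent.} For disjoint sets $A,B$ with more than $\gamma N$ elements each, we have $\Pr[\sigma_j(A)\cap B=\emptyset]\le(1-\gamma)^{\gamma N}\le e^{-\gamma^2N}$. So the probability that some such pair has no edge between its two sets is at most $3^Ne^{-2N}=o(1)$.

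\emph{Short cycles are few.} Consider the family consisting of the blocks and the pairs $\{v,\sigma_j(v)\}$. For a Berge cycle of length $\ell\le g$, there are at most $N^\ell$ choices of points. There are $O(1)$ ways to specify, for each consecutive pair, the layer, or the permutation and direction, that joins it. The resulting conditions on a layer require certain disjoint pairs to lie in common blocks. Those on a permutation prescribe its values at distinct points. Together, the $\ell$ conditions hold with probability $O(N^{-\ell})$. The expected number of these Berge cycles is therefore $O(1)$, and with probability $1-o(1)$ there are at most $\eta N$.

For large $k$, all three conclusions hold for some outcome. The first two show that $C$ is connected on $\G$. By the third and Lemma~\ref{lem:berge}, deleting at most $\eta N$ vertices leaves girth greater than $g$ and a connected code of dimension at least $(1-3\eta)N\ge k$. The number $n$ of remaining vertices is at most $N\le k/(1-3\eta)+n_0\le(1+\varepsilon)k$.

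Pass to a subcode of dimension $k$. It projects bijectively onto some $k$ coordinates. Number these first, and use them to identify the subcode with $\F_2^k$. All claims now follow from Corollary~\ref{cor:code}.
\end{proof}

\begin{remark}[$F$-Diagrams]
For these variables, every distribution on $\F_2^k$ has the Markov property. By~\cite[Section 5.3]{LMQF}, they therefore form an abstract Markov random field for entropy, Kullback--Leibler divergence and cross-entropy, without restricting the domain of any of these functions.
\end{remark}

\section{Synergy and the Chromatic Number}\label{sec:synergy}

We now prove Theorem~\ref{thm:chromatic} and collect three consequences of our constructions.

\begin{proof}[Proof of Theorem~\ref{thm:chromatic}]
Let $U$ be a color class, and order the vertices so that $U$ comes last. All neighbors of a vertex $u\in U$ precede it, and they separate $u$ from all remaining vertices. Hence $I(X_u;X_{<u})=I(X_u;X_{-u})$. Equation~\eqref{eq:chain} gives
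\[
\TC\ge\sum_{u\in U}I(X_u;X_{-u}).
\]
Summing over the $r$ classes and using Equation~\eqref{eq:sum}, we obtain $r\,\TC\ge\TC+\DTC$. This proves 1. For 2, apply Corollary~\ref{cor:code} to the second code in Corollary~\ref{cor:blocks}.
\end{proof}

\begin{corollary}[Forbidden Subgraphs]\label{cor:forbidden}
For a finite family $\mathcal F$ of graphs, the following statements are equivalent:
\begin{enumerate}
\item there is a constant $\kappa$ such that $\DTC\le\kappa\,\TC$ for every Markov random field on every graph that contains no member of $\mathcal F$ as a subgraph;
\item $\mathcal F$ contains a forest.
\end{enumerate}
\end{corollary}

\begin{proof}
A forest with $f$ vertices embeds greedily into every graph of minimum degree at least $f$. A graph avoiding this forest thus has a vertex of degree less than $f$ in every subgraph, and so its chromatic number is bounded in terms of $f$. Theorem~\ref{thm:chromatic} then gives 1. If every member of $\mathcal F$ has a cycle, then graphs of sufficiently large girth avoid $\mathcal F$, and Theorem~\ref{thm:universal} rules out 1.
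\end{proof}

\begin{corollary}[Storage Codes]\label{cor:storage}
For every $g$ and $\varepsilon>0$, there are arbitrarily large graphs of girth greater than $g$, with degree bounded in terms of $g$ and $\varepsilon$, that carry a binary storage code of rate at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
Take the image of $(X_1,\dots,X_n)$ in Theorem~\ref{thm:universal}. Its rate is $k/n\ge1-\varepsilon$.
\end{proof}

\begin{corollary}[Size of the Model]
On the graph of Theorem~\ref{thm:universal}, the laws of binary Markov random fields contain a simplex of dimension at least $2^{n/(1+\varepsilon)}-1$. The strictly positive ones are described by at most $(1+\Delta/2)n$ parameters.
\end{corollary}

\begin{proof}
The simplex consists of the distributions on $\F_2^k$. The graph has no triangles, so the Hammersley--Clifford theorem describes a strictly positive binary field by one parameter for each vertex and one for each edge.
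\end{proof}

\section{Strictly Positive Binary Fields}\label{sec:positive}

In this section, we prove Theorem~\ref{thm:positive}. By the Hammersley--Clifford theorem, the field is an Ising model. With values in $\{0,1\}$, the conditional probability
\begin{equation}\label{eq:ising}
\varphi_v=P(X_v=1\mid X_{-v})=\frac{1}{1+\exp\big(-b_v-\sum_{w\sim v}J_{vw}X_w\big)}
\end{equation}
is therefore an increasing function of a real linear combination of the neighbors $w\sim v$.

The plan is as follows. If $\TC$ is small, this linear combination is almost uncorrelated with $X_v$. In the absence of $4$-cycles, it also cannot be concentrated near one value. Monotonicity then forces $\varphi_v$ to be almost constant.

\subsection{Three Tools}

First, for binary $X$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\big(\E[X\mid Y,Z]-\E[X\mid Z]\big)^2\le\tfrac12I(X;Y\mid Z),\qquad
\E\big[\Cov(X,Y\mid Z)^2\big]\le\tfrac12I(X;Y\mid Z),
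\end{equation}
where $Y$ is also binary in the second inequality.

Second, let $d_1,d_2,\dots$ be a finite martingale difference sequence, and let $\Lambda=(\sum_id_i^2)^{1/2}$. Burkholder's inequality~\cite[Theorem 3.1]{Burkholder} states that $\lambda\Pr[\Lambda>\lambda]\le3\,\E|\sum_id_i|$ for $\lambda>0$. Consequently,
\begin{equation}\label{eq:burkholder}
\E\min(\Lambda^2,1)=\int_0^12\lambda\Pr[\Lambda>\lambda]\,d\lambda\le6\,\E\Big|\sum_id_i\Big|.
\end{equation}

The third tool expresses the effect of monotonicity.

\begin{lemma}\label{lem:monotone}
Let $h$ be a real random variable, and let $\varphi$ be a nondecreasing function of $h$ with values in $[0,1]$. Then $\Var(\varphi)\cdot\E|h-\E h|\le2\Cov(\varphi,h)$.
\end{lemma}

\begin{proof}
Using quantiles, write $h$ and $\varphi$ as nondecreasing functions of one uniform variable on $(0,1)$. Subtract their values at $1/2$ to obtain functions $\alpha$ and $\beta$. Let $\alpha_+$ and $\alpha_-$ be the integrals of $|\alpha|$ over the upper and lower half of $(0,1)$, and define $\beta_\pm$ in the same way. Chebyshev's integral inequality on each half gives
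\[
\Cov(\varphi,h)\ge2\alpha_+\beta_++2\alpha_-\beta_--(\alpha_+-\alpha_-)(\beta_+-\beta_-)=\E|\alpha|\cdot\E|\beta|.
\]
Finally, $\E|h-\E h|\le2\E|\alpha|$ and $\Var(\varphi)\le\E\beta^2\le\E|\beta|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

Set $\theta=\TC/n<1$. If $\theta=0$, the variables are independent and there is nothing to prove. Otherwise, set $\delta=\theta^{1/8}/2$ and $p_v=P(X_v=1)$. We will bound the right-hand side of Equation~\eqref{eq:sum}.

\paragraph{Step 1: Exceptional vertices.}
Let $T$ be a uniformly random subset of $V$. Start with $B=B_0=\{v:\min(p_v,1-p_v)<\delta\}$. As long as some $w\notin B$ satisfies
\[
\E_T\,I\big(X_w;X_{(B\cup T)\setminus\{w\}}\big)>\sqrt\theta,
\]
add it to $B$. Let $w_1,\dots,w_s$ be the added vertices. For fixed $T$, apply Equation~\eqref{eq:chain} to an order that begins with $B_0\cup T$ and continues with those $w_i$ that are not in $T$. The event $w_i\notin T$ has probability $1/2$ and is independent of $T\setminus\{w_i\}$. Averaging over $T$ thus gives $s\sqrt\theta/2\le\TC$. With $H_2$ the binary entropy function, the final set $B$ satisfies
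\begin{equation}\label{eq:exceptional}
\sum_{v\in B}I(X_v;X_{-v})\le\sum_{v\in B}H(X_v)\le n\big(H_2(\delta)+2\sqrt\theta\big).
\end{equation}

\paragraph{Step 2: A random order.}
Give the vertices independent uniform times $\tau_v\in[0,1]$. Put $B$ first, and order the other vertices by their times. The set $\{v:\tau_v\le1/2\}$ is distributed as $T$. By the choice of $B$,
\begin{equation}\label{eq:good}
\E_\tau\big[\mathbf 1_{\tau_w\le1/2}\,I(X_w;X_{<w})\big]\le\sqrt\theta\qquad\text{for all }w\notin B.
\end{equation}
For $v\notin B$, let $N_v$ be the set of its neighbors outside $B$, and define
\[
A_v=\sum_{w\in N_v,\ w>v}I(X_v;X_w\mid X_{<v}),\qquad
Q_v=\sum_{u,w\in N_v,\ u<w}I(X_u;X_w\mid X_{<u}).
\]
There are no $4$-cycles, so any two vertices have at most one common neighbor. Equation~\eqref{eq:chain} therefore gives, for every order,
\begin{equation}\label{eq:budget}
\sum_{v\notin B}A_v\le\TC,\qquad\sum_{v\notin B}Q_v\le\TC.
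\end{equation}

\paragraph{Step 3: The estimate at one vertex.}
We claim that every $v\notin B$ satisfies
\begin{equation}\label{eq:vertex}
\frac{\delta^2}{16}\Var(\varphi_v)\le\sqrt\theta+17\sqrt{\E_\tau A_v}+\tfrac12\E_\tau Q_v.
\end{equation}
If $J_{vw}=0$ for all $w\in N_v$, then $\varphi_v=\E[X_v\mid X_B]$. Equation~\eqref{eq:pinsker} and the choice of $B$ give $\Var(\varphi_v)\le\sqrt\theta/2$, and the claim follows.

Otherwise, scale $(J_{vw})_{w\in N_v}$ by a positive number to obtain coefficients $a_w$ with $\sum_w a_w^2=1$, and set $h=\sum_{w\in N_v}a_wX_w$. By Equation~\eqref{eq:ising}, $\varphi_v$ is a nondecreasing function of $h$ once $X_B$ is given. Fix times with $\tau_v\le1/4$, and write
\[
Z=X_{<v},\qquad U=\Var(\varphi_v\mid Z),\qquad M=\E\big[\,|h-\E[h\mid Z]|\ \big|\ Z\big].
\]
Both $h$ and $Z$ are functions of $X_{-v}$, so
\[
\Cov(\varphi_v,h\mid Z)=\Cov(X_v,h\mid Z)=\sum_{w\in N_v,\ w>v}a_w\Cov(X_v,X_w\mid Z).
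\]
Since $Z$ includes $X_B$, we can apply Lemma~\ref{lem:monotone} conditionally on $Z$. The Cauchy--Schwarz inequality and Equation~\eqref{eq:pinsker} then yield
\begin{equation}\label{eq:UM}
\E[UM]\le\sqrt{2A_v}.
\end{equation}

Next we bound $M$ from below. Given $Z$, the variables $d_u=\E[h\mid X_{\le u}]-\E[h\mid X_{<u}]$ for $u\ge v$ are martingale differences with sum $h-\E[h\mid Z]$. Let $\Lambda^2=\sum_{u\ge v}d_u^2$, and set
\[
W=\{u\in N_v:1/4<\tau_u\le1/2\},\qquad\rho=\sum_{u\in W}a_u^2.
\]
For $u\in W$, we have $d_u=a_u(X_u-p_u)+e_u$, where
\[
e_u=a_u\big(p_u-\E[X_u\mid X_{<u}]\big)+\sum_{w\in N_v,\ w>u}a_w\big(\E[X_w\mid X_{\le u}]-\E[X_w\mid X_{<u}]\big).
\]
Again by the Cauchy--Schwarz inequality and Equation~\eqref{eq:pinsker},
\begin{equation}\label{eq:errors}
\sum_{u\in W}\E e_u^2\le\sum_{u\in W}a_u^2\,I(X_u;X_{<u})+Q_v.
\end{equation}
Since $|X_u-p_u|\ge\delta$ for $u\notin B$, we have $\delta^2\rho\le2\Lambda^2+2\sum_{u\in W}e_u^2$. The left-hand side is at most one, so we may replace $\Lambda^2$ by $\min(\Lambda^2,1)$. Equation~\eqref{eq:burkholder}, applied conditionally on $Z$, gives
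\[
\delta^2\rho\le12M+2\sum_{u\in W}\E[e_u^2\mid Z].
\]
Multiply by $U\le1/4$ and take expectations. Note that
\[
\E U=\Var(\varphi_v)-\Var\big(\E[X_v\mid Z]\big)\ge\Var(\varphi_v)-\tfrac12I(X_v;X_{<v}).
\]
Together with Equations~\eqref{eq:UM} and~\eqref{eq:errors}, and $12\sqrt2<17$, this shows
\[
\delta^2\rho\,\Var(\varphi_v)\le\tfrac12I(X_v;X_{<v})+\tfrac12\sum_{u\in W}a_u^2\,I(X_u;X_{<u})+17\sqrt{A_v}+\tfrac12Q_v.
\]
Multiply by $\mathbf 1_{\tau_v\le1/4}$ and average over the times. We have $\E_\tau[\mathbf 1_{\tau_v\le1/4}\,\rho]=1/16$. By Equation~\eqref{eq:good}, the first two terms on the right contribute at most $\sqrt\theta$ together. Jensen's inequality for the third term completes the proof of Equation~\eqref{eq:vertex}.

\paragraph{Step 4: Summation.}
Sum Equation~\eqref{eq:vertex} over $v\notin B$. By Equation~\eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
\sum_{v\notin B}\Var(\varphi_v)\le16\delta^{-2}n\big(18\sqrt\theta+\theta/2\big)\le300\,\delta^{-2}n\sqrt\theta.
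\]
Kullback--Leibler divergence is at most $\chi^2$-divergence. Thus, for $v\notin B$,
\[
I(X_v;X_{-v})\le\frac{\Var(\varphi_v)}{p_v(1-p_v)}\le\frac{2}{\delta}\Var(\varphi_v).
\]
Equations~\eqref{eq:sum} and~\eqref{eq:exceptional} now give
\[
\frac{\DTC}{n}\le H_2\big(\theta^{1/8}/2\big)+2\theta^{1/2}+4800\,\theta^{1/8}\le c\,\theta^{1/9}
\]
for an absolute constant $c$. \qed

\begin{remark}
The hypothesis on the graph cannot be dropped. On a complete graph with $n$ even, take $P(x)\propto\exp(-\beta(\sum_vx_v-n/2)^2)$. As $\beta\to\infty$, this tends to the uniform distribution on the balanced words, which has $\TC=O(\ln n)$ and $\DTC=n\ln2-O(\ln n)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Major Findings: Universality, Synergy, and Positivity}

We characterized the abstract Markov random fields of the unrestricted entropy function by the condition that any two outcomes differ on a connected set. On suitable sparse graphs of large girth, $2^{(1-\varepsilon)n}$ binary configurations can satisfy this condition together. The vanishing of all disconnected atoms then places no restriction on the joint law of a $(1-\varepsilon)$-fraction of the bits.

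This determines the limits of synergy in two respects. On $r$-colorable graphs, the supremum of $\DTC/\TC$ is $r-1$ at every girth. Finitely many forbidden subgraphs bound this ratio exactly when one of them is a forest.

Theorem~\ref{thm:positive} shows that positivity changes the picture by an extensive amount. For $g\ge4$ and small $\varepsilon$, consider the uniform field of Theorem~\ref{thm:universal}. Every strictly positive binary field on the same graph differs from it by at least a constant times $n$ in $\TC$ or in $\DTC$. A related empirical observation is that low-order models fitted to data tend to lose synergy~\cite{Liardi}.

\subsection{Possible Extensions and Open Questions}

\subsubsection*{The Sign of the O-Information for Positive Fields}

Theorem~\ref{thm:positive} does not give a linear bound, and it covers only binary variables. We do not know whether $\DTC\le\TC$ holds for all strictly positive Markov random fields on triangle-free graphs. By Theorem~\ref{thm:chromatic}, this could not be deduced from the vanishing of atoms together with information inequalities that hold for all distributions.

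\subsubsection*{Fixed Degree}

Our degree bound grows with the girth. It remains open here whether binary fields on graphs of one fixed maximum degree, with girth tending to infinity, can have O-information below $-\kappa n$ for a constant $\kappa>0$.

\subsubsection*{Individual Graphs}

Our results concern classes of graphs, and do not decide for each graph whether it carries a synergy-dominated field. By Appendix~\ref{sec:HS}, the smallest triangle-free graph that does has at most $100$ vertices.

\subsection*{Conclusion}

For Markov random fields in the generality described by information diagrams, a graph that looks like a tree up to any fixed distance can carry almost pure synergy. Bounds on synergy must come from other assumptions, such as a coloring of the graph or positivity of the distribution.

\appendix

\section{A Triangle-Free Example on 100 Vertices}\label{sec:HS}

The Higman--Sims graph is a triangle-free $22$-regular graph on $100$ vertices. Its adjacency matrix $A$ has eigenvalues $22$, $2$ and $-8$, with multiplicities $1$, $77$ and $22$. By Hoffman's bound, its independent sets have at most $\lfloor100\cdot8/30\rfloor=26$ vertices; see~\cite{BH} for these facts. Cameron, Dang and Riis~\cite{CDR} used this graph for a storage code. We show that a large part of its eigenspace for $2$ also has the global Markov property.

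\begin{proposition}
For every sufficiently large prime $p$, the Higman--Sims graph carries an $\F_p$-valued Markov random field with $\DTC=65\ln p$ and $\TC\le35\ln p$.
\end{proposition}

\begin{proof}
Let $Z\subseteq\mathbb Q^{100}$ be the eigenspace for $2$. No vector in $Z$ has a support of size one. Let $W$ be a disconnected support of a vector in $Z$, with components $K_1,\dots,K_s$. We first show that the space $Z_W$ of vectors in $Z$ that vanish outside $W$ has dimension at most $12$.

For $z\in Z_W$, the restriction of $z$ to $K_i$ satisfies the eigenvalue equation for $2$ in the graph induced on $K_i$. In particular, the largest eigenvalue $\lambda_i$ of this graph is at least $2$. By the Perron--Frobenius theorem, $\lambda_i$ is simple and has a positive eigenvector $f_i$. Normalize $f_i$ to have sum one, and extend it by zero. For $i\ne j$, the vector $f_i-f_j$ is orthogonal to the all-ones vector, so
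\[
\lambda_i\|f_i\|^2+\lambda_j\|f_j\|^2=(f_i-f_j)^{\mathsf T}A(f_i-f_j)\le2\|f_i\|^2+2\|f_j\|^2.
\]
Hence all $\lambda_i$ equal $2$. Every vector in $Z_W$ is thus a linear combination of the $f_i$. It also has sum zero, and so $\dim Z_W\le s-1$. No $K_i$ is a clique, since cliques have at most two vertices. Picking two nonadjacent vertices from each $K_i$ gives $2s\le26$, as required.

There are finitely many such $W$. We can therefore choose a subspace $Z'\subseteq Z$ of dimension $77-12=65$ that meets all these spaces $Z_W$ trivially. Now let $W$ be any disconnected set or singleton. No vector of $Z'$ has support exactly $W$. Since $\mathbb Q$ is infinite, it follows that $Z'_W=Z'_{W\setminus\{v\}}$ for some $v\in W$.

This equality is a condition on the ranks of sets of columns in an integer generator matrix of $Z'$. All these ranks are preserved modulo every sufficiently large prime $p$. The reduction is then a connected code of dimension $65$, and Corollary~\ref{cor:code} applies.
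\end{proof}

\end{document}
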